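# Optimal Competitive Exponents of Sequential Predictors for Memoryless and Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictor that does not know the source is compared with an arbitrary competitor that does. For finite-alphabet memoryless sources with positive letter probabilities, a lower bound is given on the probability that the predictor makes at least $n\epsilon$ more errors than the competitor in $n$ trials. For every predictor, the bound holds on a fixed fraction of the relabelings of any source, one half in the binary case. A single randomized predictor meets its exponent for all these sources and all $0<\epsilon<1$. In the binary case the majority predictor, although optimal in expectation, always has a strictly smaller exponent. For Markov sources of known order, with positive transition probabilities and a unique most likely symbol in each state, the best decay rate in $m$ of the probability of trailing by $m$ errors is determined in the same sense.**

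***Index Terms*—Universal prediction, competitive optimality, large deviations, randomization, Markov sources.**

## I. Introduction

In [1], Merhav, Feder, and Gutman showed that the majority predictor $f^*$ has the best expected performance on Bernoulli sources: no predictor improves on it at both $\theta$ and $\bar\theta=1-\theta$. They closed by observing that $f^*$ is also *competitively* optimal, in that the probability of its making $n\epsilon$ more errors than any given competitor is exponentially small. The exponent was not evaluated. How large can this exponent be for a predictor that does not know the source, and does $f^*$ attain it?

Competitive criteria go back to Bell and Cover [2] for investment, where the optimal strategy is randomized, and to Cover [3] for source coding. Later work on the tails of prediction losses has addressed other quantities. Weissman and Merhav [4] studied the best member of a set of predictors for a given source. Sabbag and Merhav [5] studied the probability that the loss on a known Markov source exceeds a threshold. Frey, Manton, and Zhu [6] bounded the regret relative to the Bayes predictor for very general processes, with polynomial dependence on the failure probability. To our knowledge, the optimal competitive exponent has not been found even for Bernoulli sources.

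In this paper it is determined for all finite-alphabet memoryless sources with positive probabilities and all margins $0<\epsilon<1$. As in [1], optimality means that no predictor does better at all relabelings of a source. For Bernoulli sources and $\epsilon\le h$, the exponent is

$$\epsilon\ln\frac{1+h}{1-h},\qquad h=\left|\sqrt\theta-\sqrt{\bar\theta}\right|.$$

A predictor that knows $\theta$ achieves the same expression with the variational distance $|\theta-\bar\theta|$ in place of the Hellinger distance $h$.

The majority predictor falls short of the optimum, by a factor of nearly two or more in some cases. The optimum is attained by randomizing in a slowly widening band around ties. This device is not new. It was developed for individual sequences [7], [8], and the version used here is the quadratically regularized leader of online learning [9]. What is new is its exact optimality in a probabilistic setting, where smoothing brings no gain in expectation.

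Finally, we consider Markov sources of known order, with positive transition probabilities and a unique most likely symbol in each state. For these we find the optimal tail of the deficit uniformly in time, and the optimal exponent for small $\epsilon$.

## II. A Lower Bound on the Probability of Losing to a Competitor

Let $x_1,x_2,\ldots$ be drawn independently from a positive distribution $\theta$ on $A=\{1,\ldots,M\}$, $M\ge2$. A *predictor* $f$ draws its guess $\hat x_t$ from a distribution that depends on the past outcomes and its own past guesses. A *competitor* $g$ draws a guess $\tilde x_t$. It may be designed for $\theta$, $f$, and $n$, and it may also see the past guesses of $f$. Given the past, $x_t$, $\hat x_t$, and $\tilde x_t$ are independent.

Let $n_e$ count the errors in $n$ trials. The *deficit* of $f$ is

$$D_n=n_e(f)-n_e(g)=\sum_{t=1}^n\Delta_t,\qquad \Delta_t=1\{\tilde x_t=x_t\}-1\{\hat x_t=x_t\},$$

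and its *competitive exponent* is

$$\mathcal E(f,\theta,\epsilon)=\liminf_{n\to\infty}\left[-\frac1n\ln\sup_gP_\theta\{D_n\ge n\epsilon\}\right].$$

Let $G(\theta)$ be the set of all rearrangements of $\theta$. Denote the ordered probabilities by $\theta_1\ge\cdots\ge\theta_M$, and let $\mu_j=(\theta_1\cdots\theta_j)^{1/j}$. For $\gamma\ge0$ we write $z=e^\gamma$ and $\beta=1-1/z$ throughout. Define

$$\Lambda_j(\gamma)=\ln\Big[j\mu_j+\sum_{i>j}\theta_i+\Big(1-\frac1j\Big)\Big(z+\frac1z-2\Big)\mu_j\Big],\tag{1}$$

$$\Lambda(\gamma)=\max_{1\le j\le M}\Lambda_j(\gamma),\qquad \mathcal E_0(\theta,\epsilon)=\sup_{\gamma\ge0}\,[\gamma\epsilon-\Lambda(\gamma)].\tag{2}$$

Note that $\Lambda_1\equiv0$ and that $\mathcal E_0$ is constant on $G(\theta)$.

Next, fix any $0<\eta\le1/2$ and put $w_t=\eta\sqrt{\max\{t,1\}}$. Let $N_t$ be the vector of letter counts in $x_1,\ldots,x_t$. The predictor $f^\circ$ draws $\hat x_{t+1}$ from

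$$a_{t+1}=\arg\max_a\Big[\langle a,N_t\rangle-\frac{w_t}2\|a\|_2^2\Big],\tag{3}$$

where $a$ ranges over the probability vectors on $A$. For $M=2$, it follows the majority when the two counts differ by at least $w_t$, and interpolates linearly in between. Apart from the choice of width, this is the rule of [8].

*Theorem 1:* Let $\theta$ be positive and $0<\epsilon<1$.

a) For every predictor $f$, at least a fraction $1/[M(M-1)]$ of the points $\theta'\in G(\theta)$ satisfy
$$\mathcal E(f,\theta',\epsilon)\le\mathcal E_0(\theta,\epsilon).$$

b) The predictor $f^\circ$ satisfies $\mathcal E(f^\circ,\theta,\epsilon)=\mathcal E_0(\theta,\epsilon)$.

Thus one predictor, which depends on none of $\theta$, $\epsilon$, and $n$, is optimal for all sources and margins together. The term $\Lambda_j$ describes a period during which the $j$ most likely letters stay nearly tied, and the competitor guesses among them with unusual luck.

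The proof rests on two lemmas, both proved in the Appendix. Label the letters so that $\theta(i)=\theta_i$. For a positive vector $p$ and a set $J\subseteq A$, let $p^J$ be obtained by replacing the entries in $J$ by their geometric mean.

*Lemma 1:* Let $J=\{1,\ldots,j\}$, $\gamma>0$, and $v=\Lambda_j'(\gamma)$. Put $R(x,\tilde x)=\theta^J(x)/j$ on $A\times J$. For every $\hat x\in A$ there is a positive probability distribution $Q_{\hat x}$ on $A\times J$ under which

$$E\big[1\{\tilde x=x\}-1\{\hat x=x\}\big]\ge v,\qquad E\ln\frac{Q_{\hat x}}R\le\gamma v-\Lambda_j(\gamma).$$

The second lemma concerns individual sequences. For a positive vector $y$, let

$$V(y)=\sum_xy(x)+(z-1)\max_xy(x).$$

*Lemma 2:* Fix $\theta$ and $\gamma\ge0$. For every $n$ there is a family $\mathcal Y_n$ of $e^{o(n)}$ sequences $(y_1,\ldots,y_n)$ of positive vectors, all with $V(y_t)\le e^{\Lambda(\gamma)}$, that has the following property. For every string of length $n'\le n$, some member of $\mathcal Y_n$ satisfies

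$$\prod_{t=1}^{n'}\theta(x_t)[1-\beta a_t(x_t)]\le e^{o(n)}\prod_{t=1}^{n'}y_t(x_t),\tag{4}$$

where the $o(n)$ term does not depend on the string.

*Proof of Theorem 1:* We begin with a). Since $\Lambda_j'(0)=0$ for all $j$, and $\Lambda_2(\gamma)\ge\gamma-O(1)$, the supremum in (2) is attained at some $\gamma>0$. There, $\epsilon$ lies between the one-sided derivatives of $\Lambda$. Hence there are $j\ge i$ and $\tau\in[0,1]$ with

$$\Lambda_j(\gamma)=\Lambda_i(\gamma)=\Lambda(\gamma),\qquad \tau\Lambda_j'(\gamma)+(1-\tau)\Lambda_i'(\gamma)=\epsilon.\tag{5}$$

Let $J=\{1,\ldots,j\}$ and $I=\{1,\ldots,i\}$, and let $Z_J$ and $Z_I$ be their groups of cyclic shifts. Write $(p\sigma)(x)=p(\sigma(x))$, and $p[\mathbf x]=\prod_tp(x_t)$ for a string $\mathbf x$. Then

$$p^J[\mathbf x]=\prod_{\sigma\in Z_J}(p\sigma)[\mathbf x]^{1/j}\le\max_{\sigma\in Z_J}(p\sigma)[\mathbf x].\tag{6}$$

Split $\mathbf x=(x_1,\ldots,x_n)$ into a block $\mathbf x'$ of length $\lfloor\tau n\rfloor$ and a remainder $\mathbf x''$. Since $(\theta^I)^J=\theta^J$, (6) provides $\sigma=\sigma(\mathbf x')\in Z_J$ with $\theta^J[\mathbf x']\le(\theta^I\sigma)[\mathbf x']$. Applying (6) again, now to $I$, gives

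$$\theta^J[\mathbf x']\,(\theta^I\sigma)[\mathbf x'']\le(\theta^I\sigma)[\mathbf x]\le\sum_{\pi\in\Pi}(\theta\pi)[\mathbf x].\tag{7}$$

Here $\Pi=Z_IZ_J$ has at most $ij$ elements if $i<j$, and $j$ elements if $i=j$. In both cases $|\Pi|\le M(M-1)$.

Let the competitor guess uniformly on $J$ in the first block, and uniformly on $\sigma^{-1}I$ in the second. Define a measure $W$ on histories of outcomes and guesses by multiplying the left side of (7) by the conditional probabilities of all the guesses. By (7), $W\le\sum_{\pi\in\Pi}P_{\theta\pi}$.

Now define a probability measure $Q$ on histories. At each step, $\hat x_t$ is drawn by $f$, and then $(x_t,\tilde x_t)$ is drawn from $Q_{\hat x_t}$ of Lemma 1. The lemma is used with index $j$ in the first block, and with index $i$, relabeled by $\sigma$, in the second. Both $D_n$ and $\ln(Q/W)$ are sums of bounded increments whose conditional means are controlled by Lemma 1. By (5) and Azuma's inequality, with $Q$-probability tending to one,

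$$D_n\ge n\epsilon-o(n),\qquad \ln(Q/W)\le n\mathcal E_0(\theta,\epsilon)+o(n).$$

Summing $W$ over this event shows that, for every $\epsilon'<\epsilon$,

$$\sum_{\pi\in\Pi}P_{\theta\pi}\{D_n\ge n\epsilon'\}\ge\exp[-n\mathcal E_0(\theta,\epsilon)-o(n)].\tag{8}$$

So $\mathcal E(f,\theta\pi,\epsilon')\le\mathcal E_0(\theta,\epsilon)$ for some $\pi\in\Pi$. After relabeling the alphabet, the same argument yields such a permutation in every translate $\Pi\pi_0$. Averaging over $\pi_0$ shows that these permutations form at least a fraction $1/|\Pi|$ of all permutations. Now fix $\epsilon'$ and let $\epsilon\downarrow\epsilon'$. The set $G(\theta)$ is finite, and $\mathcal E_0(\theta,\cdot)$ is convex, hence continuous on $(0,1)$. This proves a).

For b), let $g_t$ be the conditional distribution of $\tilde x_t$ given the past. Then $E_\theta z^{D_n}$ is the sum over all histories of

$$\prod_{t=1}^n\theta(x_t)\,a_t(\hat x_t)z^{-1\{\hat x_t=x_t\}}\,g_t(\tilde x_t)z^{1\{\tilde x_t=x_t\}}.$$

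By Lemma 2, we obtain an upper bound, up to a factor $e^{o(n)}$, by replacing each $\theta(x_t)$ with $y_t(x_t)/[1-\beta a_t(x_t)]$ and summing over $\mathcal Y_n$.

Fix a member of $\mathcal Y_n$ and sum out the steps from last to first. The sum over $\hat x_t$ is $1-\beta a_t(x_t)$, which cancels the denominator. The sum over $x_t$ and $\tilde x_t$ is then at most $V(y_t)$. Therefore

$$\sup_gE_\theta z^{D_n}\le e^{n\Lambda(\gamma)+o(n)}.\tag{9}$$

Markov's inequality gives $\mathcal E(f^\circ,\theta,\epsilon)\ge\mathcal E_0(\theta,\epsilon)$. Since $f^\circ$ treats the letters symmetrically, its exponent is constant on $G(\theta)$, and a) supplies the reverse inequality. □

## III. Comparison with the Majority Predictor

Consider a Bernoulli source with parameter $0<\theta<1$. Let $h$ be as in the Introduction, and put

$$C=-\ln\big(2\sqrt{\theta\bar\theta}\big),\qquad d(v)=\tfrac12[(1+v)\ln(1+v)+(1-v)\ln(1-v)].$$

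Here $\Lambda_2(\gamma)=2\ln\cosh(\gamma/2)-C$. Its derivative is $v=\tanh(\gamma/2)$, and $\gamma v-\Lambda_2(\gamma)=C+2d(v)$. It vanishes where $v=h$. Hence (2) becomes

$$\mathcal E_0(\theta,\epsilon)=\begin{cases}\epsilon\ln\dfrac{1+h}{1-h},&\epsilon\le h,\\[2mm] C+2d(\epsilon),&\epsilon\ge h.\end{cases}\tag{10}$$

In both cases, $\mathcal E_0=(\epsilon/v)[C+2d(v)]$ with $v=\max\{\epsilon,h\}$.

The fraction one half in Theorem 1a) cannot be increased in general. For $\theta<1/2$, always guessing the likelier letter makes $(\bar\theta/\theta)^{D_n}$ a supermartingale. The resulting exponent is at least $\epsilon\ln(\bar\theta/\theta)$, which exceeds (10) when $\epsilon\le h$.

Recall that $f^*$ guesses the letter seen more often so far, and tosses a fair coin at ties. For $\theta\ne1/2$, let $\pi_\theta=\min\{\theta,\bar\theta\}$, $\delta=|1-2\theta|$, and $c_0(\theta)=1/(2\delta)$. By [1, Theorem 1 and its proof], $E_\theta n_e(f^*)-n\pi_\theta$ increases to $c_0(\theta)$.

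*Theorem 2:* Let $0<\theta<1$ and $0<\epsilon<1$.

a) Suppose that $f$ follows the strict majority whenever there is one. Then for $\theta'=\theta$ or $\theta'=\bar\theta$,
$$\mathcal E(f,\theta',\epsilon)\le\inf_{\epsilon\le v<1}\frac\epsilon v\Big[C+\frac{1+2v}{1+v}\,d(v)\Big]<\mathcal E_0(\theta,\epsilon).\tag{11}$$
For $f=f^*$ this holds at both points.

b) For $\theta\ne1/2$ and all $n$,
$$E_\theta n_e(f^\circ)\le n\pi_\theta+(1+14\eta)\,c_0(\theta).$$

The gap in (11) can be substantial. At $\theta=1/2$, the exponent of $f^\circ$ is at least $(2+2\epsilon)/(1+2\epsilon)$ times that of $f^*$. At $\theta=0.4$ and $\epsilon\le0.14$, it is about $0.286\epsilon$, against at most $0.218\epsilon$.

The two kinds of optimality are in fact incompatible. Averaged over $\theta\neq1/2$ and $\bar\theta$, the error probability at each step is minimized by $f^*$, which is the likelihood ratio test between the two sources [1]. Any departure from a strict majority increases it strictly. So a predictor whose expected excess stays at most $c_0(\theta)$ at both sources is subject to (11). Part b) shows that an arbitrarily small relative increase of $c_0$, uniform in $\theta$, removes the conflict.

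*Proof of Theorem 2:* For a), fix $\epsilon<v<1$ and $\epsilon/v<\tau<1$. Use the weights (7) with $j=2$ and $i=1$, changing only the competitor and $Q$ in the first block.

At a tie, the competitor tosses a fair coin, and $Q$ is given by Lemma 1 with $\tanh(\gamma/2)=v$. The mean increment of the deficit is at least $v$, and that of $\ln(Q/W)$ is at most $C+2d(v)$.

Away from ties, the competitor guesses the minority letter, and under $Q$ this letter occurs with probability $(1+v)/2$. The two mean increments are then $v$ and $C+d(v)$. In the second block they are, respectively, nonnegative and zero.

During the first block, the absolute difference of the counts is a positive recurrent Markov chain under $Q$, with drift $1$ at zero and $-v$ elsewhere. The fraction of ties therefore tends to $v/(1+v)$. The argument leading to (8) now bounds the smaller of the exponents at $\theta$ and $\bar\theta$ by

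$$\tau\Big[C+d(v)+\frac v{1+v}\,d(v)\Big].$$

Let $\tau\downarrow\epsilon/v$; the case $v=\epsilon$ follows by continuity. The choice $v=\max\{\epsilon,h\}$ gives the strict inequality. For $f^*$, the two exponents are equal by symmetry.

For b), let $S_t$ be the count of the likelier letter minus that of the other. Each guess of the less likely letter adds $\delta$ to the expected number of errors. The probability of such a guess is larger for $f^\circ$ than for $f^*$ only when $0<S_t<\eta\sqrt t$, and then by at most $1/2$. For an integer $s$ in this range, $s\le\sqrt t/2\le t/2$, so

$$P_\theta\{S_t=s\}\le\frac{(1-\delta^2)^{(t-s)/2}(1+\delta)^s}{\sqrt t}\le\frac{e^{-\delta^2t/4+\delta\sqrt t/2}}{\sqrt t}\le\frac{e^{1/2-\delta^2t/8}}{\sqrt t}.$$

There are at most $\eta\sqrt t$ such integers. The additional expected number of errors is therefore at most $(\delta/2)\,\eta\,e^{1/2}\,(8/\delta^2)<14\eta\,c_0(\theta)$. □

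A deterministic predictor can be contradicted at every step of the first block. The same proof then gives (11) with $(1+2v)/(1+v)$ replaced by $1$. Randomization is therefore necessary to attain (10) at both $\theta$ and $\bar\theta$.

## IV. Markov Sources

Let $\theta$ now be a Markov source of known order $k\ge0$, with states $s\in A^k$, a given initial state, and positive transition probabilities $\theta(x|s)$. Let $G(\theta)$ consist of the sources obtained by rearranging each row $\theta(\cdot|s)$ separately. For $M=2$ this is the reflection set of [1]. The predictor $f^\circ$ applies (3) separately to the subsequence of letters that follow each state, with a separate clock for each.

We measure the tail of the deficit uniformly in time, by

$$\Gamma(f,\theta)=\liminf_{m\to\infty}\Big[-\frac1m\ln\sup_{g,n}P_\theta\{D_n\ge m\}\Big].$$

For the row of state $s$, let $\alpha_j$ and $\mu_j$ be the arithmetic and geometric means of its $j$ largest entries. Define $\gamma_s\ge0$ by

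$$2\cosh\gamma_s-2=\min_{2\le j\le M}\frac{j^2}{j-1}\Big(\frac{\alpha_j}{\mu_j}-1\Big).\tag{12}$$

By (1), $\gamma_s$ is the largest zero of the function $\Lambda$ of that row. Put $\Gamma_0(\theta)=\min_s\gamma_s$, which is constant on $G(\theta)$.

*Theorem 3:* Suppose that the transition probabilities are positive and that each state has a unique most likely next letter.

a) For every predictor $f$, $\Gamma(f,\theta')\le\Gamma_0(\theta)$ for at least a fraction $1/M$ of the points $\theta'\in G(\theta)$.

b) The predictor $f^\circ$ satisfies $\Gamma(f^\circ,\theta)\ge\Gamma_0(\theta)$.

For all sufficiently small $\epsilon>0$, depending on $\theta$, both statements also hold with $\mathcal E(\cdot,\cdot,\epsilon)/\epsilon$ in place of $\Gamma$.

The fraction in a) does not depend on the order, because a single state determines the tail. For larger margins $\epsilon$ and $k\geq1$, the optimal exponent is not determined here.

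*Proof of Theorem 3:* Put $\gamma=\Gamma_0(\theta)$, which is positive by assumption.

For a), let $s$ and $j\ge2$ attain the two minima. For the row of $s$, we have $\Lambda_j(\gamma)=0$ and $v=\Lambda_j'(\gamma)>0$. Let $J$ carry the $j$ largest entries of this row. Fix $0<\xi\le1$ and put $T=\lceil(1+\xi)m/v\rceil$.

Define $W$ by using the weights $\theta(\cdot|s)^J$ on the first $T$ visits to $s$. On later visits use $\theta(\cdot|s)\sigma$, where $\sigma\in Z_J$ is supplied by (6) for those first $T$ letters. Leave the other rows unchanged. The competitor guesses uniformly on $J$ during those $T$ visits, and guesses a letter of largest weight at all other times. By (6), $W$ is at most the sum of the laws of the $j$ sources obtained by shifting row $s$ cyclically on $J$.

Define $Q$ by Lemma 1 on those $T$ visits, and by the conditional probabilities of $W$ at all other steps. At the other steps, the deficit has nonnegative mean increment and $\ln(Q/W)$ does not change.

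Under $Q$, every letter has conditional probability at least some $c>0$. Each block of $k$ letters therefore leads to $s$ with conditional probability at least $c^k$. Consequently there is a constant $K_0$, depending only on $\theta$, such that for any fixed $K\ge K_0$ and $n\sim Km$, all $T$ visits occur with probability tending to one. By Azuma's inequality, again with probability tending to one,

$$D_n\ge Tv-o(m)\ge m,\qquad \ln(Q/W)\le T\gamma v+o(m).$$

As in (8), the probabilities of $\{D_n\ge m\}$ under the $j$ sources sum to at least $e^{-(1+\xi)\gamma m-o(m)}$. Let $\xi\downarrow0$ and average over rearrangements of the rows, as in Theorem 1. This proves a). Taking $K=1/\epsilon$ proves its version for $\epsilon\le1/K_0$.

For b), let $T=Km$ for a large integer $K$. Let $f'$ follow $f^\circ$ up to time $T$, and guess the most likely letter of the current state afterwards.

Apply Lemma 2, with $n=T$, to the subsequence of each state. Every row has $\Lambda(\gamma)=0$. Once a member of each family is fixed, the vector used at each step is determined by the past, so the summation proving (9) applies unchanged. It shows that $E_\theta z^{D_n}\le e^{o(m)}$ for $f'$, uniformly in $g$ and in $n\le T$.

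Let $p_1>p_2$ be the two largest entries of any row. The term $j=2$ in (12) gives

$$2\cosh\gamma-2\le4\Big(\frac{\alpha_2}{\mu_2}-1\Big)\le4\Big(\frac{\alpha_2^2}{\mu_2^2}-1\Big)=\frac{p_1}{p_2}+\frac{p_2}{p_1}-2,$$

so $z\le p_1/p_2$. After time $T$, the conditional mean of $z^{\Delta_t}$ is $1$ if the two guesses agree, and at most $1+\beta(zp_2-p_1)\le1$ otherwise. The moment bound thus holds for all $n$, and $f'$ satisfies

$$\sup_{g,n}P_\theta\{D_n\ge m\}\le e^{-\gamma m+o(m)}.$$

It remains to compare $f^\circ$ with $f'$. By positivity and Azuma's inequality, there are $c',c''>0$ such that the following holds for large $t$, except with probability $e^{-c't}$. Every state has been visited a number of times linear in $t$, and in each state the most likely letter leads every other letter by at least $c''t>w_t$. On this event, $f^\circ$ guesses the most likely letter with probability one (see Step 2 in the Appendix).

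Hence the probability that $f^\circ$ ever departs from $f'$ is $O(e^{-c'Km})$. Choosing $K>\gamma/c'$ proves b). Its version for $\mathcal E$ follows from $\mathcal E(f,\theta,\epsilon)\ge\epsilon\,\Gamma(f,\theta)$. □

## Appendix

*Proof of Lemma 1:* Let $\Delta=1\{\tilde x=x\}-1\{\hat x=x\}$ and $F(\lambda)=\ln\sum_{x,\tilde x}R(x,\tilde x)e^{\lambda\Delta}$.

If $\hat x\in J$, each of the events $\Delta=\pm1$ has weight $(1-1/j)\mu_j$, so $F=\Lambda_j$. If $\hat x\notin J$, then $\Delta=1$ has weight $\mu_j$ and $\Delta=-1$ has weight $\theta(\hat x)\le\mu_j$. In either case, $F(\lambda)\ge\Lambda_j(\lambda)$ for $\lambda\ge0$.

Let $\lambda$ maximize $\lambda v-F(\lambda)$ over $[0,\infty)$. For $j\ge2$ a maximizer exists because $v<1$ and $F(\lambda)\ge\lambda-O(1)$. For $j=1$ we have $v=0$ and take $\lambda=0$.

Set $Q_{\hat x}=Re^{\lambda\Delta-F(\lambda)}$. The mean of $\Delta$ is $F'(\lambda)\ge v$, with equality if $\lambda>0$. Hence, by convexity of $\Lambda_j$,

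$$E\ln(Q_{\hat x}/R)=\lambda v-F(\lambda)\le\lambda v-\Lambda_j(\lambda)\le\gamma v-\Lambda_j(\gamma).\qquad\square$$

*Proof of Lemma 2:* We construct one vector for each possible number of nearly tied letters. We then cut the string into segments, on each of which one of these vectors can be used.

*Step 1: The vectors.* Put $r_j=1-\beta/j$ and $b_j=\beta/r_j$. Equation (1) and the inequality $1-u\le e^{-u}$ give, respectively,

$$e^{\Lambda_j(\gamma)}=(j-1+z)r_j\mu_j+\sum_{i>j}\theta_i,\tag{A.1}$$

$$1-\beta a\le r_je^{-b_j(a-1/j)},\qquad0\le a\le1.\tag{A.2}$$

Let $q$ be the largest index with $\theta_q\ge\mu_qe^{-b_q/q}$; the index $1$ always qualifies. Define

$$u_1=\mu_qe^{b_q(1-1/q)},\qquad u_i=\mu_qe^{-b_q/q}\ \ (2\le i\le q),\qquad u_i=\theta_i\ \ (i>q).$$

Then $u_1\cdots u_q=\theta_1\cdots\theta_q$, and $u_i\le\theta_i$ for $2\le i\le q$. If a string has ordered counts $N_{(1)}\ge\cdots\ge N_{(M)}$, it follows that

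$$\ln\theta[\mathbf x]\le\sum_iN_{(i)}\ln\theta_i\le\sum_iN_{(i)}\ln u_i=:\Phi(N).\tag{A.3}$$

Let $\nu_j=(u_1\cdots u_j)^{1/j}$ and

$$y^{(j)}=(r_j\nu_j,\ldots,r_j\nu_j,u_{j+1},\ldots,u_M).$$

We claim that $V(y^{(j)})\le e^{\Lambda(\gamma)}$ for all $j$.

Suppose first that $j\ge q$, so that $\nu_j=\mu_j$. If $r_j\mu_j$ is a largest entry of $y^{(j)}$, then $V(y^{(j)})=e^{\Lambda_j(\gamma)}$ by (A.1). Otherwise $j<M$ and the largest entry is $\theta_{j+1}$. Maximality of $q$ and (A.2) at $a=0$ give $\theta_{j+1}\le r_{j+1}\mu_{j+1}$. Hence

$$V(y^{(j)})\le(j+z)\theta_{j+1}+\sum_{i>j+1}\theta_i\le e^{\Lambda_{j+1}(\gamma)}.$$

If $j<q$, then $\nu_j=\mu_qe^{b_q(1/j-1/q)}$. Inequality (A.2) with index $q$, at $a=1/j$ and at $a=0$, shows that $y^{(j)}\le y^{(q)}$ in every coordinate. This proves the claim.

*Step 2: Two properties of the predictor.* Write $N_t^*=\max_xN_t(x)$, and call $N_t^*-N_t(x)$ the *lag* of $x$. The vector (3) is the Euclidean projection of $N_t/w_t$ onto the simplex. It has the form $a_{t+1}(x)=\max\{N_t(x)-c,0\}/w_t$ for some $c$. Its entries are at most one, so $c\ge N_t^*-w_t$. Thus a letter whose lag is at least $w_t$ has probability zero.

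The second property is the usual potential estimate [9]. Let $\Psi_w(N)$ be the maximum value in (3) for counts $N$ and width $w$. It lies between $N^*-w/2$ and $N^*$, and it is nonincreasing in $w$. Its gradient in $N$ is the maximizer, which is $(1/w)$-Lipschitz. Therefore

$$\Psi_{w_t}(N_t)\le\Psi_{w_{t-1}}(N_{t-1})+a_t(x_t)+\frac1{2w_{t-1}}.$$

Summing, for $t_0<t_1\le n$,

$$\sum_{t=t_0+1}^{t_1}a_t(x_t)\ge N_{t_1}^*-N_{t_0}^*-\frac{w_n}2-\sum_{t=t_0}^{t_1-1}\frac1{2w_t}.\tag{A.4}$$

*Step 3: The segments.* Take $n$ large and introduce the scales

$$\ell_j=n^{1/2+(j-1)/(2M)},\qquad1\le j\le M+1.$$

At time $t$, let $j$ be the largest integer such that at least $j$ letters have lag at most $\ell_j$. By maximality there are exactly $j$ such letters, and every other letter has lag greater than $\ell_{j+1}$. Call this set of $j$ letters $J(t)$.

Starting from $t_0=0$, form segments as follows. Let $J=J(t_0)$ and $j=|J|$. Let $t_1-1$ be the last time $t$ such that

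$$t_0\le t\le\min\{n'-1,\ t_0+\ell_{j+1}/2\}\quad\text{and}\quad J(t)=J.$$

The letters $x_{t_0+1},\ldots,x_{t_1}$ form a segment with label $J$. Continue from $t_1$ until the string is exhausted.

The starting times of two segments with the same label $J$ differ by more than $\ell_{j+1}/2$. So at most $3n/\ell_{j+1}$ segments carry that label. It follows that there are $O(\sqrt n)$ segments, and that

$$\sum_{\text{segments}}\ell_{|J|}=O\big(n^{1-1/(2M)}\big).\tag{A.5}$$

*Step 4: The estimate on one segment.* A lag changes by at most one per step. Throughout the segment, the letters outside $J$ therefore have lag greater than $\ell_{j+1}/2-1>\ell_j+1>w_n$, and the predictor gives them probability zero. At times $t_0$ and $t_1$, the letters in $J$ have lag at most $\ell_j+1$, so they hold the $j$ largest counts.

Let $L$ be the number of positions in the segment occupied by letters of $J$. By the preceding bounds, each of the $j$ largest ordered counts increases by $L/j+O(\ell_j)$. Apply (A.2) at these $L$ positions, and then (A.4), to obtain

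$$\sum_{t=t_0+1}^{t_1}\ln[1-\beta a_t(x_t)]\le L\ln r_j+O\Big(\ell_j+\sum_{t=t_0}^{t_1-1}\frac1{w_t}\Big).\tag{A.6}$$

The sum of the first $j$ terms of $\Phi$ changes by $L\ln\nu_j+O(\ell_j)$. The remaining terms form a continuous piecewise linear function of the counts outside $J$, whose pieces have rearrangements of $(\ln u_{j+1},\ldots,\ln u_M)$ as coefficients. Integrating along the line between the two count vectors bounds its increment by that of one such linear function.

Combining this with (A.6), we find a rearrangement $y$ of $y^{(j)}$, equal to $r_j\nu_j$ on $J$, such that

$$\Phi(N_{t_1})-\Phi(N_{t_0})+\sum_{t=t_0+1}^{t_1}\ln[1-\beta a_t(x_t)]\le\sum_{t=t_0+1}^{t_1}\ln y(x_t)+O\Big(\ell_j+\sum_{t=t_0}^{t_1-1}\frac1{w_t}\Big).$$

Sum over the segments and use (A.3), (A.5), and $\sum_{t<n}1/w_t=O(\sqrt n)$. This gives (4) with the factor $\exp[O(n^{1-1/(2M)})]$.

Finally, let $\mathcal Y_n$ consist of all sequences of rearrangements of $y^{(1)},\ldots,y^{(M)}$ whose number of changes is within the $O(\sqrt n)$ bound of Step 3. There are $\exp[O(\sqrt n\ln n)]$ of them. □
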